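\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newtheorem{theorem}{\normalfont\textbf{Theorem}}
\newtheorem{lemma}{\normalfont\textbf{Lemma}}
\newtheorem{corollary}{\normalfont\textbf{Corollary}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Exact Cost of Byzantine Voters in Truth Discovery for Multi-Class Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A truth discovery algorithm combines the votes of $M$ voters over $T$ classification rounds and is never told the correct answers. Such algorithms have been described as amplifiers of the majority voting function (MVF), accurate only when the MVF is accurate. We determine how accurate they can be when $f<M/2$ voters are Byzantine: they collude, adapt over time, and see the true class and the honest votes before voting.

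For independent and identically distributed honest voters, let $P^*(m)$ be the optimal error rate of $m$ voters in the absence of an adversary. We prove that, once $f\ge C\ln M$, an online algorithm makes at most $(1+\epsilon+1/M)\,T P^*(M-2f)+O(\epsilon^{-1}\ln^2M)$ errors in expectation. We also prove that every algorithm can be forced to make $(1-o(1))\,TP^*(M-2f)$ errors as $M-2f$ grows. Hence each Byzantine voter cancels exactly one honest voter, including in the leading constant of the error rate. For non-identical honest voters with unknown accuracies, we give an explicit algorithm whose expected total number of errors is bounded by a constant over exponentially many rounds, for any fixed Byzantine fraction below one half. It gives more weight to groups of voters that contradict its decisions. In contrast, every weighted vote that rewards agreement with its own outputs breaks down no later than the MVF does.
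\end{abstract}

\begin{IEEEkeywords}
Majority voting, truth discovery, Byzantine voters, data fusion, multi-class classification, jury theorem.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{ajority voting} turns many unreliable opinions into one reliable decision. It is the default decision fusion technique in crowd-sourcing \cite{DS,LiYu}, in sensor networks, and in data oracles for blockchains \cite{Astraea}. In these systems the same voters answer a long sequence of queries. Each answer must be published at once, the ground truth never becomes available, and some voters may be malicious.

Aeeneh, Zlatanov, and Yu \cite{AZY} characterized when the majority voting function (MVF) is reliable for multi-class classification with independent voters: the average voter must favor the true class over every other class. A small coalition can destroy this condition. If honest voters favor the true class by a margin $\gamma$, then any malicious fraction above $\gamma/(1+\gamma)$ controls the MVF. For binary voters with accuracy $0.55$, this threshold is about $9\%$.

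Truth discovery algorithms \cite{Survey} try to improve on the MVF by using past votes. It is argued in \cite{AZY} that they cannot help where the MVF fails. Lacking the ground truth, they score the voters against their own earlier outputs, and this positive feedback only amplifies the behavior of the MVF. That argument concerns one design. It leaves open a basic question: what is the smallest error rate that \emph{any} online use of the past votes can guarantee?

Several lines of work bear on this question. Detection with Byzantine sensors was studied for a single decision in \cite{Marano,Kailkhura}, and for blocks of decisions under random flipping attacks in \cite{Abrardo}. Kleindessner and Awasthi \cite{KA} and Ma and Olshevsky \cite{MO} estimate the reliability of crowd workers in the presence of arbitrary adversaries, from a complete batch of votes. Anilkumar \emph{et al.} \cite{Anil} characterize the functions that a block decoder can recover with vanishing distortion unless it identifies a malicious user. The number $M-2f$ appears in the work of Ren, Yan, and Mo \cite{Ren}, in the error exponent for one fixed hypothesis that is measured many times. In our problem the truth changes in every round, and each voter observes it once.

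Two works are closest to ours. Kosut and Tong \cite{KT} bound the error exponent of the Byzantine CEO problem, in which a decoder reconstructs a source from rate-limited reports after the whole block has been observed. They use the overlap between the honest set and any set that looks honest, and an attack that creates two indistinguishable explanations. We use both ideas. Kane, Diakonikolas, Xiao, and Liu \cite{KDXL} introduced online robust mean estimation. For a sufficiently small Byzantine fraction and a fixed margin, rounding their estimates gives $O(\ln^2T)$ errors in $T$ rounds with a number of voters polynomial in $T$. It gives a bounded number of errors with a number of voters exponential in $T$. For classification, we obtain a bounded number of errors with $O(\ln T)$ voters and any fixed Byzantine fraction below $1/2$. We are not aware of an earlier determination of the minimax error rate up to a factor $1+o(1)$, even for block decoding.

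Our contributions are as follows, where $f$ of the $M$ voters are Byzantine.
\begin{itemize}
\item For independent and identically distributed (i.i.d.) honest voters, the minimax error rate is asymptotically equal to the optimal error rate of $M-2f$ voters with no adversary (Theorems~\ref{th:upper} and~\ref{th:lower} and Corollary~\ref{cor:exact} in Section~III).
\item The additive cost of reaching this rate online is polylogarithmic in $M$, although the number of possible coalitions is exponential. An additive cost of order $\ln M$ is unavoidable (Theorem~\ref{th:upper}, Corollary~\ref{cor:all}, and Theorem~\ref{th:short} in Section~III).
\item For independent non-identically distributed (i.non-i.d.) honest voters, an explicit algorithm approaches twice the worst error rate of the MVF on $M-2f$ honest voters. It makes a bounded number of errors over exponentially many rounds (Theorem~\ref{th:alg} and its corollaries in Section~IV).
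\item The limitation described in \cite{AZY} holds for every weighted vote that rewards agreement, but not for truth discovery in general (Theorem~\ref{th:rep} in Section~V). Section~VI evaluates the bounds on an example, and Section~VII concludes.
\end{itemize}

Some of our tools are standard. Passing to a Bayesian problem by the minimax theorem and charging errors to the movement of the posterior follows \cite{RVR,BDKP}. Bounding the Bayes error by the disagreement of two posterior samples goes back to \cite{CH}. The explicit algorithm combines exponential weights \cite{FS} with a maximal lottery \cite{Fishburn}. The main new step is an inequality for \emph{three} candidate honest sets, which yields both the sharp constant and the polylogarithmic additive term.

\textit{Notation:} We write $[N]=\{1,\dots,N\}$ and $(z)_+=\max\{z,0\}$. The indicator function is $\one(\cdot)$, the symmetric difference of sets is $\triangle$, and the Kullback--Leibler divergence is $D(\cdot\|\cdot)$. The $m$-fold product of a distribution $p$ is $p^{\otimes m}$. Logarithms are natural.

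\section{System Model}
There are $K\ge2$ classes, $M\ge2$ voters, and $T$ rounds. Let $0\le f<M/2$ and
\[
n=M-2f,\qquad \mathcal H=\{H\subseteq[M]:|H|=M-f\}.
\]
We call the members of $\mathcal H$ \emph{candidates}. Any two candidates share at least $n$ voters. Before the first round, an adversary secretly chooses the honest set $H^\star\in\mathcal H$. The other voters are Byzantine. A smaller coalition is a special case, because a Byzantine voter can imitate an honest one.

Round $t$ has four steps.
\begin{enumerate}
\item A true class $X_t\in[K]$ is generated.
\item The honest voters vote independently given $X_t$ and everything that happened earlier. Voter $m$ reports $Y_{t,m}=l$ with probability $p^{(m)}_{l|k}$ when $X_t=k$.
\item The adversary chooses the Byzantine votes. It knows the algorithm, $X_t$, the honest votes of this round, and all earlier classes, votes, and outputs.
\item The algorithm sees $\mathbf Y_t=(Y_{t,1},\dots,Y_{t,M})$ and outputs $\hat X_t$.
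\end{enumerate}
Both sides may use private randomness. The algorithm remembers all votes and receives no other information. Its expected number of errors is
\[
N_T=\sum_{t=1}^T\Pr(\hat X_t\ne X_t).
\]
The MVF returns the most frequent class among a given set of votes. We break its ties in favor of the smallest class.

Our running example is the homogeneous Dawid--Skene model \cite{DS,LiYu,AZY}, in which every honest voter has
\begin{equation}\label{eq:DS}
p_{l|k}=\gamma\,\one(l=k)+\frac{1-\gamma}{K},\qquad 0<\gamma<1 .
\end{equation}

\section{Tight Bounds On The Error Rate For Independent And Identically Distributed Honest Voters}
In this section we assume that
\begin{itemize}
\item $X_t$ is uniform on $[K]$ and independent of the past,
\item all honest voters have the same known distributions $p_k=(p_{l|k})_{l\in[K]}$, and $p_1,\dots,p_K$ are distinct and have positive entries.
\end{itemize}
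All constants, including those in $O(\cdot)$, depend only on $p_1,\dots,p_K$. Let
\[
N_T^*=\min_{\text{algorithm}}\ \max_{\text{adversary}}\ N_T .
\]

With $m$ honest voters and no adversary, the maximum likelihood rule is optimal. Its error rate is
\[
P^*(m)=1-\frac1K\sum_{y\in[K]^m}\max_k p_k^{\otimes m}(y),
\]
which is non-increasing in $m$. In the model \eqref{eq:DS}, this rule is the MVF. Throughout this section,
\[
\eta=P^*(n)=P^*(M-2f).
\]
Let $E>0$ be the smallest Chernoff information between two classes,
\[
E=\min_{k\ne l}E_{kl},\qquad E_{kl}=-\ln\min_{0\le\alpha\le1}\sum_{y\in[K]}p_k(y)^\alpha p_l(y)^{1-\alpha}.
\]
In the model \eqref{eq:DS}, $e^{-E}=1-(\sqrt{p_{1|1}}-\sqrt{p_{2|1}})^2$.

\begin{lemma}\label{lem:types}
There are constants $c_0>0$ and $E_3>E$ such that, for all $m\ge1$,
\[
c_0(m+1)^{-K}e^{-mE}\le P^*(m)\le Ke^{-mE},
\]
and, for any three distinct classes $k_1,k_2,k_3$,
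\[
\sum_{y}\min_i p_{k_i}^{\otimes m}(y)\le(m+1)^Ke^{-mE_3}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\subsection{The Upper Bound On The Error Rate}
The main result of this subsection is Theorem~\ref{th:upper}. We first pass to a Bayesian problem and state two lemmas.

The algorithm and the adversary each have finitely many deterministic strategies. By the minimax theorem, it suffices to fix a randomized adversary and bound the errors of an algorithm designed for that adversary. We take the algorithm that outputs, in each round, the most probable class given all votes so far. The set $H^\star$ is now random. Let
\[
\pi_t(H)=\Pr(H^\star=H\mid\mathbf Y_1,\dots,\mathbf Y_{t-1}).
\]

Fix a round and condition on the earlier votes. Write $\pi=\pi_t$, and ignore candidates with $\pi(H)=0$. Let $Q_H$ be the law of $(X_t,\mathbf Y_t)$ given $H^\star=H$. Under $Q_H$, the class is uniform and the voters in $H$ follow the honest model. Define
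\[
Q(y)=\sum_H\pi(H)Q_H(y),\qquad r_H(y)=\frac{Q_H(y)}{Q(y)},\qquad
\Delta_{H,G}(y)=\sum_{x\ne x'}Q_H(x|y)\,Q_G(x'|y).
\]
Conditional laws on null events are chosen arbitrarily. By Bayes' rule, $\pi_{t+1}(H)=\pi(H)r_H(\mathbf Y_t)$. Expectations within a round are over $y\sim Q$.

The posterior law of the class is $q_x=\sum_H\pi(H)r_H(y)Q_H(x|y)$. Since $1-\max_xq_x\le1-\sum_xq_x^2$, the conditional error probability of the round is at most
\begin{equation}\label{eq:pairs}
\sum_{H,G}\pi(H)\pi(G)\,\Ex\left[r_Hr_G\Delta_{H,G}\right].
\end{equation}

We use the metric $d(H,G)=|H\setminus G|$ on $\mathcal H$. The first lemma says that two plausible candidates can disagree with probability about $2\eta$. Disagreement is much rarer if a third candidate, far from both, also remains plausible.

\begin{lemma}\label{lem:three}
There are constants $0<c\le1$ and $C_1\ge3$ with the following properties. Let $R\ge1$, $s\ge0$, and $\bar r_H=r_H\one(r_H\le R)$.
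\begin{enumerate}
\item[(a)] There are functions $e_{H,G}(y)\in[0,1]$ with $\Delta_{H,G}\le e_{H,G}+e_{G,H}$ and $\Ex[r_He_{H,G}]\le\eta$. In particular, $\Ex[\bar r_H\bar r_G\Delta_{H,G}]\le2R\eta$.
\item[(b)] If $|H\cap G|\ge n+s$, then $\Ex[\bar r_H\bar r_G\Delta_{H,G}]\le RM^{C_1}e^{-cs}\eta$.
\item[(c)] If $d(F,H)>s$ and $d(F,G)>s$, then $\Ex[\bar r_H\bar r_G\bar r_F\Delta_{H,G}]\le R^2M^{C_1}e^{-cs}\eta$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

The second lemma limits the total movement of the posterior. Let
\[
\phi(r)=\min\{|r-1|,(r-1)^2\},\qquad U_t(L)=\sum_{H:\,\pi_t(H)\ge e^{-L}}\pi_t(H)\,\phi(r_H).
\]

\begin{lemma}\label{lem:move}
For $L>0$, $R\ge4$, and $u>0$, with expectations over all rounds,
\begin{align}
\sum_t\Ex\,U_t(L)&\le8(L+2),\label{eq:m1}\\
\sum_t\Ex\sum_H\pi_{t+1}(H)\,\one\left(\pi_t(H)\ge e^{-L},\ r_H>R\right)&\le\frac{4L}{\ln R},\label{eq:m2}\\
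\sum_t\Ex\sum_H\pi_{t+1}(H)\,\one\left(\pi_t(H)\le u\right)&\le T2^Mu+1.\label{eq:m3}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\begin{theorem}\label{th:upper}
There is a constant $C$ such that, whenever $C\ln M\le f<M/2$, for all $T\ge1$ and $0<\epsilon\le1$,
\begin{equation}\label{eq:upper}
N_T^*\le\left(1+\epsilon+\frac1M\right)T\,P^*(M-2f)+\frac{C\ln^2M}{\epsilon}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
For $j\ge0$, put
\[
s_j=2^j\,\frac{10C_1\ln M}{c},\qquad R_j=e^{cs_j/10}=M^{2^jC_1},\qquad L_j=4s_j\ln M .
\]
Take $C$ large enough that $f\ge3s_0$. This also forces $M\ge100$. With $(R,s)=(R_j,s_j)$, the bounds in Lemma~\ref{lem:three}(b) and (c) are at most $R_j^{-8}\eta$ and $R_j^{-7}\eta$, respectively. A ball of radius $s_j$ in $\mathcal H$ contains at most $M^{2s_j}=e^{L_j/2}$ candidates. Moreover, $e^{L_j/2}\ge R_j^{20}$.

Let $J$ be the least index with $e^{-2L_J}\le2^{-M}M^{-2}\eta$. By Lemma~\ref{lem:types}, $L_J=O(M)$ and $J=O(\ln M)$. In a given round, define the \emph{heavy} candidates and the \emph{levels} by
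\[
\mathcal A=\{H:\pi(H)\ge e^{-L_0}\},\qquad
\mathcal A_j=\{H:e^{-2L_j}\le\pi(H)<e^{-L_j}\},\quad0\le j\le J.
\]
Given $y$, call $H$ \emph{exceptional} if $\pi(H)<e^{-2L_J}$, or if $H\in\mathcal A$ and $r_H>R_0$, or if $H\in\mathcal A_j$ and $r_H>R_j$. We divide the sum \eqref{eq:pairs} into three parts.

\textit{Step 1: pairs with an exceptional member.}
Since $\sum_H\pi(H)r_H=1$, these pairs contribute at most twice the expected $\pi_{t+1}$-mass of the exceptional candidates. Apply \eqref{eq:m3} with $u=e^{-2L_J}$, and \eqref{eq:m2} with $(L,R)=(2L_j,R_j)$ for each $j$. The case $j=0$ covers the heavy candidates as well. The contribution over all rounds is at most
\begin{equation}\label{eq:step1}
\frac{2T\eta}{M^2}+2+2\sum_{j=0}^J\frac{8L_j}{\ln R_j}=\frac{2T\eta}{M^2}+O(\ln^2M),
\end{equation}
because $L_j/\ln R_j=(40/c)\ln M$.

\textit{Step 2: non-exceptional pairs that are not both heavy.}
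Assign such a pair to the largest $j$ for which $\mathcal A_j$ contains one of its members. Both members then have $r\le R_j$. Fix $j$, write $(R,s,L)=(R_j,s_j,L_j)$, and truncate at $R$. The pairs assigned to $j$ contribute at most $2W_j$, where
\[
W_j=\sum_H\sum_{G\in\mathcal A_j}\pi(H)\pi(G)\,\Ex[\bar r_H\bar r_G\Delta_{H,G}].
\]
We claim that
\begin{equation}\label{eq:W}
W_j\le\frac{2\eta}{R}+\frac{8}{R^2}\,\Ex\,U_t(2L).
\end{equation}
If $\pi(\mathcal A_j)\le R^{-2}$, this follows from Lemma~\ref{lem:three}(a). Suppose that $\pi(\mathcal A_j)>R^{-2}$, and let
\[
a(y)=\sum_{F\in\mathcal A_j}\pi(F)\bar r_F(y).
\]

Consider first the event $a\ge R^{-4}$. For any $H$ and $G$, the candidates within distance $s$ of $H$ or $G$ contribute at most $2e^{L/2}e^{-L}R\le2R^{-19}$ to $a$. Therefore
\[
\one(a\ge R^{-4})\le2R^4\sum_{F:\ d(F,H)>s,\ d(F,G)>s}\pi(F)\bar r_F .
\]
By Lemma~\ref{lem:three}(c), this event contributes at most $2R^4R^{-7}\eta\le2\eta/R$ to $W_j$.

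The event $a<R^{-4}$ contributes at most $R^{-4}\Pr(a<R^{-4})$. On this event, the candidates of $\mathcal A_j$ with $r_F\in[1/2,R]$ have $\pi$-mass at most $2R^{-4}\le R^{-2}/2$. The other candidates of $\mathcal A_j$ thus have mass at least $R^{-2}/2$, and each has $\phi(r_F)\ge1/4$. Hence $U_t(2L)\ge R^{-2}/8$ on this event. Markov's inequality now gives \eqref{eq:W}.

By \eqref{eq:m1}, the contribution of Step 2 over all levels and rounds is at most
\begin{equation}\label{eq:step2}
\sum_{j=0}^J\left(\frac{4T\eta}{R_j}+\frac{128(2L_j+2)}{R_j^2}\right)\le\frac{8T\eta}{M^3}+O(1).
\end{equation}

\textit{Step 3: non-exceptional heavy pairs.}
Assume that $\mathcal A$ is non-empty. Write $(R,s)=(R_0,s_0)$, $U=U_t(L_0)$, and $\mu=\pi(\cdot\mid\mathcal A)$. Let $\mathcal B(H)$ be the ball of radius $s$ around $H$. There are three kinds of pairs.

(i) Suppose that $d(H,G)\le2s$. Then $|H\cap G|\ge M-f-2s\ge n+s$. By Lemma~\ref{lem:three}(b), these pairs contribute at most $R^{-8}\eta$.

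(ii) Suppose that $d(H,G)>2s$ and $\mu(\mathcal B(H)\cup\mathcal B(G))\le2/3$. Call $y$ \emph{calm} if $\mu\{F:r_F(y)\notin[1/2,R]\}\le1/6$. For calm $y$,
\[
\sum_{F\notin\mathcal B(H)\cup\mathcal B(G)}\mu(F)\bar r_F\ge\frac12\left(\frac13-\frac16\right)=\frac1{12}.
\]
By Lemma~\ref{lem:three}(c), calm votes contribute at most $12R^{-7}\eta$. If $y$ is not calm, then $U\ge\pi(\mathcal A)/24$. Since $r\le2+\phi(r)$, we then have
\[
\sum_{H\in\mathcal A}\pi(H)r_H\le2\pi(\mathcal A)+U\le49U .
\]
So the votes that are not calm contribute at most $49\,\Ex U$.

(iii) The remaining pairs satisfy $d(H,G)>2s$ and $\mu(\mathcal B(H)\cup\mathcal B(G))>2/3$. These conditions define a graph $\Gamma$ on $\mathcal A$ that does not depend on $y$. It has no triangle. Indeed, a triangle would give three disjoint balls, any two of which have mass above $2/3$, so their total mass would exceed one.

The Motzkin--Straus theorem \cite{MS} states that, in a triangle-free graph with non-negative vertex weights of sum at most one, the products of the weights over the ordered adjacent pairs sum to at most $1/2$. Also, $r\le1+\epsilon+\phi(r)/\epsilon$ for all $r\ge0$. By Lemma~\ref{lem:three}(a) and symmetry, the pairs in $\Gamma$ contribute at most
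\begin{align*}
2\sum_{(H,G)\in\Gamma}\pi(H)\pi(G)\,\Ex[r_He_{H,G}\,r_G]
&\le2(1+\epsilon)\eta\sum_{(H,G)\in\Gamma}\pi(H)\pi(G)+\frac2\epsilon\,\Ex U\\
&\le(1+\epsilon)\eta+\frac2\epsilon\,\Ex U .
\end{align*}
For the last term we used $\sum_H\pi(H)r_He_{H,G}\le1$.

By \eqref{eq:m1} and $L_0=O(\ln^2M)$, the contribution of Step 3 over all rounds is at most
\begin{equation}\label{eq:step3}
\left(1+\epsilon+13R_0^{-7}\right)T\eta+O(\epsilon^{-1}\ln^2M).
\end{equation}
Adding \eqref{eq:step1}, \eqref{eq:step2}, and \eqref{eq:step3} proves \eqref{eq:upper}.
\end{IEEEproof}

\subsection{The Lower Bound On The Error Rate}
\begin{theorem}\label{th:lower}
For all $f<M/2$ and $T\ge1$,
\[
N_T^*\ge(1-\zeta_n)\,T\,P^*(M-2f),
\]
where $0\le\zeta_n\le1/2$, $\zeta_n$ decays exponentially in $n$, and $\zeta_n=0$ if $K=2$. The bound also holds for algorithms that see all $T$ rounds before answering.
\end{theorem}
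\begin{IEEEproof}
Split the voters into sets $S_0,S_1,S_2$ of sizes $n,f,f$. Generate each round independently as follows.

Draw the votes of $S_0$ from their honest marginal law. Let $q$ be the posterior law of the class given these votes, with ordered entries $q_{(1)}\ge q_{(2)}\ge\cdots$. Divide a circle of length one into arcs of lengths $q_1,\dots,q_K$. Let $X$ be the arc containing a uniform point, and let $X'$ be the arc containing the opposite point. Both have law $q$, and they differ with probability $\min\{1,2(1-q_{(1)})\}$. Finally, draw the votes of $S_1$ from $p_X$ and those of $S_2$ from $p_{X'}$, independently.

This process has two valid readings. In the first, $H^\star=S_0\cup S_1$ and the truth is $X$. The adversary samples $X'$ given $X$ and the votes of $S_0$, and then generates the votes of $S_2$. In the second, $H^\star=S_0\cup S_2$ and the truth is $X'$. The algorithm sees the same votes in both, and it errs in at least one whenever $X\ne X'$. Hence one of the two adversaries forces
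\[
\frac{N_T}{T}\ge\Ex\min\left\{\tfrac12,\,1-q_{(1)}\right\}=\eta-\Ex\left(\tfrac12-q_{(1)}\right)_+=:(1-\zeta_n)\eta .
\]
Since $\min\{1/2,v\}\ge v/2$ on $[0,1]$, we have $\zeta_n\le1/2$. If $K=2$, then $q_{(1)}\ge1/2$ and $\zeta_n=0$. If $K\ge3$, then $1-2q_{(1)}\le1-q_{(1)}-q_{(2)}\le Kq_{(3)}$. By Lemma~\ref{lem:types},
\[
\zeta_n\eta\le K\,\Ex\,q_{(3)}\le\binom K3(n+1)^Ke^{-nE_3}.
\]
Dividing by the lower bound on $\eta$ in Lemma~\ref{lem:types} completes the proof.
\end{IEEEproof}

\subsection{Asymptotic Behaviour Of The Error Rate}
\begin{corollary}\label{cor:exact}
Suppose that $M-2f\to\infty$, $f\ge C\ln M$, and $TP^*(M-2f)/\ln^2M\to\infty$. Then
\[
\frac{N_T^*}{T}=(1+o(1))\,P^*(M-2f).
\]
In the model \eqref{eq:DS}, $P^*(M-2f)$ is the error rate of the MVF with $M-2f$ honest voters.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{th:upper} with $\epsilon=\ln M/\sqrt{T\eta}$, and Theorem~\ref{th:lower}.
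\end{IEEEproof}

Corollary~\ref{cor:exact} is a Byzantine form of the Condorcet Jury Theorem. The adversary can remove its own $f$ votes and cancel $f$ honest votes, and asymptotically it can do nothing more. The corollary also shows that waiting for all rounds before answering gives no first-order gain.

\subsection{Transient Behaviour Of The Error Rate}
\begin{corollary}\label{cor:all}
For all $f<M/2$ and $T\ge1$,
\[
\tfrac12\,TP^*(M-2f)\le N_T^*\le O\left(TP^*(M-2f)+\ln^2M\right).
\]
In particular, $N_T^*=O(\ln^2M)$ if the honest voters outnumber the Byzantine voters by at least $\ln(KT)/E$.
\end{corollary}
\begin{IEEEproof}
The lower bound is Theorem~\ref{th:lower}. For $f\ge C\ln M$, use Theorem~\ref{th:upper} with $\epsilon=1$. For smaller $f$, use Theorem~\ref{th:alg} below with the maximum likelihood rule and $\theta=1$, noting that $\ln\binom Mf\le C\ln^2M$. The last statement follows from Lemma~\ref{lem:types}.
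\end{IEEEproof}

Some errors are unavoidable even when $T\eta$ is negligible.

\begin{theorem}\label{th:short}
In the model \eqref{eq:DS}, suppose that $b=f/M-M^{-1/2}>0$. Then
\[
N_T^*\ge\frac13\min\left\{T,\left\lfloor\frac1{2E}\ln\frac{(1-b)^2}{1-2b}\right\rfloor\right\}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

For example, if $n$ is of order $\sqrt M$ and $T=M$, then $T\eta\to0$ while $N_T^*=\Omega(\ln M)$. Thus the term $\ln^2M$ in Corollary~\ref{cor:all} is optimal up to one factor of $\ln M$.

\section{Upper Bounds On The Error Rate For Independent And Non-Identically Distributed Honest Voters}
The algorithm behind Theorem~\ref{th:upper} comes from the minimax theorem and uses the law of the honest votes. We now give an explicit algorithm that needs much less. The probabilities $p^{(m)}_{l|k}$ may be unknown, different for different voters, and different in each round. The adversary may also choose $X_t$ on the basis of the past.

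Let $g$ be a rule that maps $n$ votes to a class, by default the MVF. We assume only that
\begin{itemize}
\item in each round, given everything that happened before it, $g$ errs with probability at most $\eta$ on each fixed set of $n$ honest voters.
\end{itemize}
We say that the honest voters have \emph{margin} $\delta>0$ if $p^{(m)}_{k|k}-p^{(m)}_{l|k}\ge\delta$ for all honest $m$, all $l\ne k$, and all rounds. In that case Hoeffding's inequality \cite{Hoeffding} shows that the MVF satisfies the assumption with
\begin{equation}\label{eq:margin}
\eta=(K-1)e^{-n\delta^2/2}.
\end{equation}

\subsection{The Upper Bound On The Error Rate}
A \emph{claim} $v=(H,x)$ consists of a candidate and a class. A candidate $G$ \emph{objects} to $(H,x)$ if $g$, applied to the current votes of the $n$ lowest-numbered voters of $H\cap G$, does not return $x$. Let $o(G,v)\in\{0,1\}$ indicate an objection. For claims $v=(H,x)$ and $v'=(H',x')$, the same $n$ voters decide both objections. Hence
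\begin{equation}\label{eq:obj}
o(H,v')+o(H',v)\ge\one(x\ne x').
\end{equation}

The algorithm has a parameter $\theta>0$. It keeps a probability vector $w_t$ on $\mathcal H$, which is initially uniform. In round $t$ it does the following.
\begin{enumerate}
\item For every claim $v$, compute the cost $\kappa(v)=\ln\sum_Gw_t(G)\,e^{\theta o(G,v)}$.
\item For $v=(H,x)$ and $v'=(H',x')$, let
\[
\Phi(v,v')=\theta\,o(H,v')-\theta\,o(H',v)+2\kappa(v)-2\kappa(v').
\]
Find a distribution $\nu$ on claims such that
\begin{equation}\label{eq:lottery}
\Ex_{v'\sim\nu}\,\Phi(v,v')\ge0\quad\text{for every claim }v.
\end{equation}
\item Draw a claim from $\nu$ and output its class.
\item Set $w_{t+1}(G)=w_t(G)\exp\left(\theta\,\Ex_{v'\sim\nu}\,o(G,v')\right)/Z_t$, where $Z_t$ normalizes the weights.
\end{enumerate}
The matrix $\Phi$ is antisymmetric, so the corresponding zero-sum game has value zero. Thus $\nu$ exists and can be found by linear programming. Note the direction of the update: a candidate gains weight by objecting to the claims that the algorithm chose.

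\begin{theorem}\label{th:alg}
Let $\Lambda=\ln\binom Mf$. Against every adversary, the algorithm satisfies
\begin{equation}\label{eq:alg}
N_T\le\frac2\theta\left(\Lambda+(e^\theta-1)T\eta\right)\qquad\text{for all }T\ge1.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $v=(H^\star,X_t)$ be the true claim, and let $\Ex_\nu$ denote the average over $v'=(H',x')\sim\nu$. Then
\begin{align*}
\theta\,\Ex_\nu\one(x'\ne X_t)
&\overset{(a)}{\le}\theta\,\Ex_\nu o(H^\star,v')+\theta\,\Ex_\nu o(H',v)\\
&\overset{(b)}{\le}2\theta\,\Ex_\nu o(H^\star,v')-2\,\Ex_\nu\kappa(v')+2\kappa(v)\\
&\overset{(c)}{\le}2\ln\frac{w_{t+1}(H^\star)}{w_t(H^\star)}+2\kappa(v).
\end{align*}
Here $(a)$ is \eqref{eq:obj} and $(b)$ is \eqref{eq:lottery}. Step $(c)$ uses $\ln Z_t\le\Ex_\nu\kappa(v')$, which holds because the log-sum-exp function is convex.

The logarithms telescope to at most $\Lambda$. The weights $w_t$ are determined before the round, and each fixed $G$ objects to the true claim with conditional probability at most $\eta$. By Jensen's inequality,
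\[
\Ex\,\kappa(v)\le\ln\left(1+(e^\theta-1)\eta\right)\le(e^\theta-1)\eta .
\]
Summing over the rounds gives \eqref{eq:alg}.
\end{IEEEproof}

\subsection{Asymptotic Behaviour Of The Error Rate}
\begin{corollary}\label{cor:two}
For $f\ge1$ and $\theta=\min\{1,\sqrt{\Lambda/(T\eta)}\}$,
\[
N_T\le2T\eta+4\sqrt{T\eta\Lambda}+2\Lambda .
\]
\end{corollary}
\begin{IEEEproof}
Use $e^\theta-1\le\theta+\theta^2$ in \eqref{eq:alg}.
\end{IEEEproof}

In the model \eqref{eq:DS} with uniform classes, the long-run error rate of the explicit algorithm is therefore within a factor $2/(1-\zeta_n)$ of the optimum. If the margin is known, then the number of Byzantine voters need not be.

\begin{corollary}\label{cor:adapt}
For each $\delta>0$ there is one algorithm such that, for honest voters with margin $\delta$ and all $f<M/2$ and $T\ge1$,
\[
N_T\le2M\ln2+4(K-1)\,T\,e^{-(M-2f)\delta^2/2}.
\]
\end{corollary}
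\begin{IEEEproof}
Take all subsets of $[M]$ as candidates, so that $\Lambda=M\ln2$. Let $G$ object to $(H,x)$ if, for some $l\ne x$,
\[
\sum_{m\in H\cap G}\left(\one(Y_{t,m}=x)-\one(Y_{t,m}=l)\right)+\frac\delta2\left(|H|-|G|\right)\le0 .
\]
The left side changes sign when $(H,x)$ and $(G,l)$ are exchanged, so \eqref{eq:obj} holds. For the true claim, each summand $V$ satisfies $\Ex e^{-\delta V}\le e^{-\delta^2/2}$ by Hoeffding's lemma. Hence $G$ objects with probability at most
\[
(K-1)\exp\left(-\frac{\delta^2}2\left(|H^\star\cap G|+|H^\star|-|G|\right)\right)\le(K-1)e^{-(M-2f)\delta^2/2},
\]
since $|G\setminus H^\star|\le f$. The proof of Theorem~\ref{th:alg} uses no other property of objections. Take $\theta=1$.
\end{IEEEproof}

\subsection{Transient Behaviour Of The Error Rate}
\begin{corollary}\label{cor:const}
Suppose that the honest voters have margin $\delta$, and let $\lambda=1-2f/M$. If $M\ge4\ln(KT)/(\lambda\delta^2)$, then the algorithm with $\theta=n\delta^2/4$ satisfies
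\[
N_T\le\frac{8}{\lambda\delta^2}.
\]
\end{corollary}
\begin{IEEEproof}
By \eqref{eq:margin}, $e^\theta T\eta\le1$. Since $\Lambda\le M-1$, \eqref{eq:alg} gives $N_T\le8M/(n\delta^2)$.
\end{IEEEproof}

This bound does not depend on $M$, $K$, or $T$, and $T$ may be exponential in $M$. For a fixed Byzantine fraction in $(0,1/2)$, the order $\delta^{-2}$ is optimal as $\delta\to0$. This follows from Theorem~\ref{th:short} with $K=2$ and $\gamma=\delta$, where $2E=-\ln(1-\delta^2)$.

The linear program in \eqref{eq:lottery} has size exponential in $M$. Sampling the voters makes its size polynomial in the horizon.

\begin{corollary}\label{cor:sample}
With $\delta$ and $\lambda$ as above, suppose that $M\ge M'=\lceil8\ln(KT)/(\lambda\delta)^2\rceil$. Then $N_T\le1+16/(\lambda\delta^2)$ is achievable with one linear program of size $(KT)^{O(1/(\lambda\delta)^2)}$ per round.
\end{corollary}
\begin{IEEEproof}
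Run the algorithm on a uniformly random set of $M'$ voters, with $f'=\lfloor(1/2-\lambda/4)M'\rfloor$. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, the sample has more than $f'$ Byzantine voters with probability at most $e^{-\lambda^2M'/8}\le1/T$. Otherwise Corollary~\ref{cor:const} applies, because $1-2f'/M'\ge\lambda/2$. There are at most $K2^{M'}$ claims.
\end{IEEEproof}

\section{Optimal Truth Discovery In Comparison With Reputation-Weighted Voting}
A \emph{reputation-weighted rule} gives the voters non-negative weights, not all zero, and outputs a class of largest total weight. The weights are functions of the earlier votes and outputs, subject to one condition. If voter $m$ agreed with the output in every round in which voter $m'$ did, then $m$ has at least the weight of $m'$.

This class contains the MVF. It also contains the schemes discussed in \cite[Sec.~V]{AZY}, which start from equal non-negative weights and reward agreement with the output.

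\begin{theorem}\label{th:rep}
In the model \eqref{eq:DS}, suppose that $f>\gamma(M-f)$. For every reputation-weighted rule there is an adversary such that, in every round,
\[
\Pr(\hat X_t\ne X_t)\ge1-\exp\left(-\frac{(f-\gamma(M-f))^2}{2(M-f)}\right).
\]
\end{theorem}
\begin{IEEEproof}
The adversary keeps all Byzantine voters in agreement with every output. They then all have the largest weight, which we normalize to one.

In each round, let $l$ be a wrong class with the largest honest weight. If the honest weight of $X_t$ exceeds that of $l$ by less than $f$, all Byzantine voters report $l$. Otherwise they all report $X_t$. In both cases their class is the unique winner, so agreement is maintained.

The output is correct only if the honest lead of $X_t$ over a fixed wrong class is at least $f$. Given the past and $X_t$, this lead is a sum of $M-f$ independent variables in $[-1,1]$, each with mean at most $\gamma$. Hoeffding's inequality completes the proof.
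\end{IEEEproof}

If instead $f<\gamma(M-f)$, the same inequality bounds the error rate of the MVF by $(K-1)\exp\left(-(\gamma(M-f)-f)^2/(2(M-f))\right)$. So the MVF tolerates any fixed Byzantine fraction below $\gamma/(1+\gamma)$, and no reputation-weighted rule tolerates a larger one. In this sense, the conclusion of \cite{AZY} is correct for these rules.

It does not extend to all algorithms without ground truth. For a fixed fraction between $\gamma/(1+\gamma)$ and $1/2$, reputation-weighted rules can be made wrong in almost every round. In the same range, Corollary~\ref{cor:const} gives a bounded number of errors over exponentially many rounds.

\section{Numerical Example}
We evaluate the bounds; no simulation is involved. Take the model \eqref{eq:DS} with $K=10$ and $\gamma=0.3$, one of the settings in \cite{AZY}. An honest voter is correct with probability $0.37$, and $E>0.1257$. Let $M=1000$, $f=300$, and $T=10^9$.

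By Theorem~\ref{th:rep}, the MVF and every other reputation-weighted rule can be made to err with probability above $0.996$ in each round. In contrast, Lemma~\ref{lem:types} gives $P^*(400)<1.5\times10^{-21}$, and $\Lambda<611$. With $\theta=27$, Theorem~\ref{th:alg} guarantees fewer than $46$ expected errors in the $10^9$ rounds. This example measures the information in the votes, since the algorithm is too large to run at this size.

\section{Conclusion}
We determined the accuracy of online truth discovery with a Byzantine minority. For i.i.d.\ honest voters, the minimax error rate is asymptotically that of $M-2f$ voters with no adversary, and the additive cost of reaching it is polylogarithmic in $M$. For unknown and non-identical honest voters, an explicit algorithm makes a bounded number of errors over exponentially many rounds. Rules that reward agreement tolerate no larger a coalition than the MVF does.

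Two questions remain open. The worst-case additive term lies between $\ln M$ and $\ln^2M$. Also, we do not know whether the optimal error rate can be attained with a comparable additive term in time polynomial in $M$ per round.

\appendices

\section{Proof Of Lemma \ref{lem:types}}
We use the method of types \cite[Ch.~11]{CT}. Sequences in $[K]^m$ have at most $(m+1)^K$ empirical distributions, or types. Under $p^{\otimes m}$, a type $\tau$ has probability between $(m+1)^{-K}e^{-mD(\tau\|p)}$ and $e^{-mD(\tau\|p)}$.

For $k\ne l$, let $\alpha_{kl}\in(0,1)$ attain the minimum in the definition of $E_{kl}$. Let $\tau_{kl}$ be the distribution proportional to $p_k^{\alpha_{kl}}p_l^{1-\alpha_{kl}}$. Direct expansion gives, for every distribution $\tau$,
\begin{equation}\label{eq:chernoff}
\alpha_{kl}D(\tau\|p_k)+(1-\alpha_{kl})D(\tau\|p_l)=E_{kl}+D(\tau\|\tau_{kl}).
\end{equation}
The first-order condition for $\alpha_{kl}$ gives $D(\tau_{kl}\|p_k)=D(\tau_{kl}\|p_l)=E_{kl}>0$.

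Let $\omega_{kl}=\sum_y\min\{p_k^{\otimes m}(y),p_l^{\otimes m}(y)\}$. Then
\[
\frac1K\max_{k<l}\omega_{kl}\le P^*(m)\le\frac1K\sum_{k<l}\omega_{kl}.
\]
A minimum is at most a weighted geometric mean, so $\omega_{kl}\le e^{-mE_{kl}}$. This proves the upper bound. For the lower bound, take a pair with $E_{kl}=E$ and a type within $O(1/m)$ of $\tau_{kl}$. Its divergences from $p_k$ and $p_l$ are both $E+O(1/m)$. Each product law is constant on the sequences of this type. These sequences therefore contribute at least $(m+1)^{-K}e^{-mE-O(1)}$ to $\omega_{kl}$.

The last assertion is vacuous for $K=2$. Otherwise, let $E_3$ be the minimum of $\max_iD(\tau\|p_{k_i})$ over all distributions $\tau$ and all triples of distinct classes. The stated bound follows by summing over types.

Suppose that $E_3\le E$, and take a minimizing $\tau$ and triple. By \eqref{eq:chernoff}, $\tau=\tau_{k_ik_j}$ for all three pairs. Regard $z_i=\ln p_{k_i}-\ln\tau$ as vectors modulo constant vectors. For each pair, a combination of $z_i$ and $z_j$ with positive coefficients is zero. Thus $z_2$ and $z_3$ are negative multiples of $z_1$ and also of each other, so all three vanish. This contradicts the assumption that the $p_k$ are distinct. Hence $E_3>E$.

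\section{Proof Of Lemma \ref{lem:three}}
Let $g(y)$ be the maximum likelihood decision from the votes of $H\cap G$, and let $e_{H,G}(y)=1-Q_H(g(y)|y)$. Two different classes cannot both equal $g(y)$, so $\Delta_{H,G}\le e_{H,G}+e_{G,H}$. Moreover,
\[
\Ex[r_He_{H,G}]=P^*(|H\cap G|)\le\eta .
\]
It follows that $\Ex[\bar r_H\bar r_G\Delta_{H,G}]\le2RP^*(|H\cap G|)$, which proves (a). Under the hypothesis of (b), this is at most
\begin{equation}\label{eq:b}
2RKe^{-nE-sE}.
\end{equation}

For (c), consider three candidates $H_1,H_2,H_3$. They divide the voters into at most eight cells according to membership. For a non-empty cell $S$, let $\tau_S$ be the type of its votes in $y$. Define
\[
I_i(x,y)=\sum_{S\subseteq H_i}|S|\,D(\tau_S\|p_x).
\]
We claim that there is a constant $0<c\le\min\{1,E/2\}$ such that, for every $y$ and all classes with $x_1\notin\{x_2,x_3\}$,
\begin{equation}\label{eq:triple}
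\max_iI_i(x_i,y)\ge nE+c\,|H_2\triangle H_3|.
\end{equation}

Put $\alpha_2=\alpha_{x_1x_2}$ and $\alpha_3=\alpha_{x_1x_3}$. The maximum is at least the weighted average
\[
\frac{\alpha_2+\alpha_3}2\,I_1(x_1,y)+\frac{1-\alpha_2}2\,I_2(x_2,y)+\frac{1-\alpha_3}2\,I_3(x_3,y).
\]
Every cell contributes a non-negative amount to this average. Applying \eqref{eq:chernoff} twice shows that the cell $H_1\cap H_2\cap H_3$ contributes at least $E$ per voter. The cell $S=(H_1\cap H_2)\setminus H_3$ contributes, per voter, at least
\[
\frac E2+\frac12D(\tau_S\|\tau_{x_1x_2})+\frac{\alpha_3}2D(\tau_S\|p_{x_1}).
\]
Since $\tau_{x_1x_2}\ne p_{x_1}$, the last two terms cannot both vanish. By compactness, their sum is bounded below by a positive constant. The same holds for the cell $(H_1\cap H_3)\setminus H_2$. Choose $c\le\min\{1,E/2\}$ below these finitely many constants. The average is then at least
\[
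\frac E2\left(|H_1\cap H_2|+|H_1\cap H_3|\right)+c\,|H_1\cap(H_2\triangle H_3)|.
\]
Write $B_i=[M]\setminus H_i$. Then $|H_1\cap H_i|=n+|B_1\cap B_i|$. Every voter of $H_2\triangle H_3$ outside $H_1$ lies in $B_1\cap B_2$ or in $B_1\cap B_3$. Since $c\le E/2$, this proves \eqref{eq:triple}.

Now take $(H_1,H_2,H_3)=(H,G,F)$. Given $y$, draw $x_i$ from $Q_{H_i}(\cdot|y)$ independently for $i=1,2,3$. Suppose that $x_1\ne x_2$. If $x_3\ne x_1$, apply \eqref{eq:triple} and use $d(F,G)>s$. If $x_3=x_1$, apply it with the indices $1$ and $2$ exchanged and use $d(F,H)>s$. In both cases, $I_i(x_i,y)\ge nE+cs$ for some $i$. Therefore
\[
\Delta_{H,G}(y)\le\sum_{i=1}^3b_i(y),\qquad b_i(y)=\sum_xQ_{H_i}(x|y)\,\one\left(I_i(x,y)\ge nE+cs\right).
\]
Under $Q_{H_i}$, the votes in the at most four cells inside $H_i$ are i.i.d.\ given the class. The type bounds give
\[
\Ex[r_{H_i}b_i]\le(M+1)^{4K}e^{-nE-cs}.
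\]
Bounding the other two truncated ratios by $R$, we obtain
\begin{equation}\label{eq:c}
\Ex[\bar r_H\bar r_G\bar r_F\Delta_{H,G}]\le3R^2(M+1)^{4K}e^{-nE-cs}.
\end{equation}
By Lemma~\ref{lem:types}, $e^{-nE}\le(M+1)^K\eta/c_0$. Hence \eqref{eq:b} and \eqref{eq:c} imply (b) and (c) for a large enough constant $C_1$.

\section{Proof Of Lemma \ref{lem:move}}
For $u>0$, let $\Psi_u(z,z')=(z'-u)_+$ if $z\le u$, and $\Psi_u(z,z')=(u-z')_+$ if $z>u$. Checking the two cases gives the discrete Tanaka identity
\[
(z'-u)_+-(z-u)_+=\one(z>u)(z'-z)+\Psi_u(z,z').
\]
Each sequence $\pi_t(H)$ is a martingale. Summing the identity over rounds and candidates gives
\begin{equation}\label{eq:tanaka}
\sum_t\Ex\sum_H\Psi_u\left(\pi_t(H),\pi_{t+1}(H)\right)\le\Ex\sum_H\pi_{T+1}(H)=1 .
\end{equation}

For \eqref{eq:m1}, we show that, for $z>0$ and $r\ge0$,
\begin{equation}\label{eq:int}
\int_{z/2}^{2z}\Psi_u(z,zr)\,\frac{du}u\ge\frac1{2z}\int_{z/2}^{2z}\Psi_u(z,zr)\,du\ge\frac{z\,\phi(r)}8 .
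\end{equation}
Let $h=\min\{r-1,1\}$ if $r\ge1$, and $h=\min\{1-r,1/2\}$ if $r<1$. The second integral equals
\[
z^2\left(|r-1|h-\frac{h^2}2\right)\ge\frac{z^2|r-1|h}2\ge\frac{z^2\phi(r)}4,
\]
which proves \eqref{eq:int}. Now integrate \eqref{eq:tanaka} against $du/u$ over $[e^{-L}/2,2]$. This interval has measure $L+\ln4\le L+2$, which gives \eqref{eq:m1}.

For \eqref{eq:m2}, suppose that $z\ge e^{-L}$ and $Rz<z'\le1$. Then $\Psi_u(z,z')\ge z'/2$ for all $u\in[z,Rz/2]\subseteq[e^{-L},1]$. Hence
\[
\int_{e^{-L}}^1\Psi_u(z,z')\,\frac{du}u\ge\frac{z'}2\ln\frac R2\ge\frac{z'\ln R}4 .
\]
Integrating \eqref{eq:tanaka} against $du/u$ over $[e^{-L},1]$ gives \eqref{eq:m2}.

Finally, $z\le u$ implies $z'\le u+\Psi_u(z,z')$. Since $|\mathcal H|\le2^M$, \eqref{eq:tanaka} gives \eqref{eq:m3}.

\section{Proof Of Theorem \ref{th:short}}
Let $T_0$ be the minimum in the statement, and assume that $T_0\ge1$. Put $P=p_1^{\otimes T_0}$ and $P'=p_2^{\otimes T_0}$, and let $\rho$ be their total variation distance. In the model \eqref{eq:DS}, $\sum\sqrt{PP'}=e^{-T_0E}$. By the Cauchy--Schwarz inequality and the choice of $T_0$,
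\[
\rho\le\sqrt{1-e^{-2T_0E}}\le\frac b{1-b},\qquad\text{so}\qquad\frac\rho{1+\rho}\le b .
\]

Consider two experiments on the first $T_0$ rounds. In both, each voter is independently Byzantine with probability $\rho/(1+\rho)$. Each voter also has an independent reference sequence in $[K]^{T_0}$. In round $t$, a fresh uniform permutation $\sigma_t$ of the classes is applied to the $t$-th entries of these sequences to produce the votes.
\begin{itemize}
\item In the first experiment, $X_t=\sigma_t(1)$. Honest sequences have law $P$, and Byzantine sequences have law $(P'-P)_+/\rho$.
\item In the second, $X_t=\sigma_t(2)$. Honest sequences have law $P'$, and Byzantine sequences have law $(P-P')_+/\rho$.
\end{itemize}
By the symmetry of \eqref{eq:DS}, the honest votes follow the honest model and are independent of $\sigma_t$ given $X_t$. The adversary can therefore draw its reference sequences in advance and draw $\sigma_t$ after seeing $X_t$.

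In both experiments the reference sequences are i.i.d.\ with law $\max\{P,P'\}/(1+\rho)$. Thus the votes and the permutations have the same joint law, while the true classes differ in every round. In one of the experiments, the algorithm makes at least $T_0/2$ errors in expectation.

The expected number of Byzantine voters is at most $bM=f-\sqrt M$. By Hoeffding's inequality, the number exceeds $f$ with probability at most $e^{-2}$. On that event, let the adversary abandon the attack. The resulting strategy is valid and forces at least $(1/2-e^{-2})T_0\ge T_0/3$ errors in expectation.

\end{document}
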